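# Balanced Factorization Method for Passive Damping of Lattices and Membranes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best decay rate of coupled oscillators under symmetric damping is the geometric mean of the natural frequencies, but attaining it may require active elements. We ask what dashpots alone can do when they may join any two masses. For every finite clamped piece of a connected periodic mass–spring network with scalar displacements, of any dimension and shape, we construct a passive damping whose decay rate is at least the geometric mean of the acoustic branch. With one mass per cell, this number is the limit of the unconstrained optimum over large boxes, so passivity asymptotically costs nothing. If the optical branches lie above $e^2$ times this number, it is asymptotically optimal up to the factor $e^2$ among all positive semidefinite dampings. For the Dirichlet wave equation on any open subset of a convex set of inradius $R$, we construct a passive nonlocal damping under which every finite-energy solution vanishes from time $2R$ on. For intervals and slabs, no nonnegative damping is faster.

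**Keywords.** Optimal damping, passive damping, periodic networks, finite-time extinction

**MSC codes.** 70J25, 15A22, 35L05, 31C25

## 1. Introduction

Take a chain of $n$ unit masses joined by unit springs, free at the left end and attached to a wall at the right end. Its lowest frequency is about $\pi/(2n)$, and damping each mode separately cannot give a larger decay rate. Now put a unit dashpot next to each spring, and one more between the free end and the ground. If $(Au)_i=u_i-u_{i+1}$ with $u_{n+1}=0$, the equation of motion becomes
$$\ddot u+(A+A^T)\dot u+A^TAu=0 .$$
The characteristic polynomial is $\det(r+A)^2=(r+1)^{2n}$. Thus ordinary dashpots give the decay rate $1$, however long the chain is.

For a general system
$$M\ddot u+2C\dot u+Ku=0 \tag{1.1}$$
with $M,K$ positive definite, the *decay rate* is $-\max\operatorname{Re}r$, where $r$ runs over the characteristic exponents. Arnold, Gendelman and Zharnitsky [1] use factorizations of the above kind to show that its maximum over symmetric $C$ is
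$$\omega_*=(\det K/\det M)^{1/2n}.$$
The same optimization problem was studied earlier by Freitas and Lancaster [6]. An optimal $C$ need not be realizable by dashpots. The papers [1, 2] examine this for two masses, and [1] leaves optimization under passivity open.

**Problem.** How large a decay rate $\alpha_{\rm pass}$ can dashpots produce in a large structure?

We treat periodic networks and continuous media.

For a connected periodic network with scalar displacements and springs of finite range, let $\varpi_1(\eta)$ be the lowest, or acoustic, branch of the dispersion relation. Our main result (Theorem 3.5) is that every finite clamped piece $\Lambda$ satisfies
$$\alpha_{\rm pass}(\Lambda)\ \ge\ \omega_{\rm ac}:=\exp\int_{[-\pi,\pi]^d}\log\varpi_1(\eta)\,\frac{d\eta}{(2\pi)^d}\ >0 . \tag{1.2}$$
With one mass per cell, both $\alpha_{\rm pass}$ and $\omega_*$ tend to $\omega_{\rm ac}$ on large boxes. If there are further branches and they all lie above $e^2\omega_{\rm ac}$, then (1.2) is asymptotically sharp up to the factor $e^2$.

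In the continuum the decay rate can be infinite. If $\Omega$ is any open subset of a convex set of inradius $R$, a passive damping brings every finite-energy solution of the Dirichlet wave equation on $\Omega$ to rest at time $2R$ (Theorem 4.4 and Corollary 4.5). No boundary regularity is needed. The time $2R$ is optimal for slabs, and optimal up to a dimensional constant when $\Omega$ is the convex set itself.

Our dampings are constant in time, have no memory, and add no masses or springs. As in [1], a dashpot may join distant points.

Finite-time extinction is classical for a string with a matched dashpot at one end [4]. Castro and Cox [3] obtained it for the clamped string with damping coefficient $2/x$; see also [5]. Their damping is a special case of ours. Kleinhenz and Wang [11] exclude extinction on closed manifolds for a class of singular pointwise dampings. We know of no earlier dashpot damping that stops all motions of a general domain in dimension $d\ge2$.

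Three ingredients come from earlier work. The passage from a factorization of $K$ to a damping is taken from [1]. The estimate of triangular pivots by a geometric mean comes from prediction theory [9]. The factorization of the Laplacian along a growing family of smooth domains is known through Hadamard's variational formula [8] and invariant embedding [10]. Our task is to choose the factorization so that the damping is passive.

Section 2 fixes the setting and proves two a priori bounds. Sections 3 and 4 give the constructions for networks and for continuous media. Section 5 contains examples, and Section 6 discusses robustness and what remains open.

## 2. Preliminaries

We list the natural frequencies in increasing order, $\omega_1\le\omega_2\le\cdots$.

### 2.1. Passive damping elements

**Definition 2.1.** A symmetric matrix $C$ is *passive* if
$$u^TCu=\sum_xa_xu_x^2+\sum_{x<y}b_{xy}(u_x-u_y)^2,\qquad a_x,\ b_{xy}\ge0 .$$
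Equivalently, its off-diagonal entries are nonpositive and its row sums are nonnegative.

Let $\alpha_{\rm pass}$ and $\alpha_+$ be the suprema of the decay rate over passive and over positive semidefinite $C$. The definition in [1] requires $a_x>0$. Replacing $C$ by $C+\varepsilon I$ shows that this gives the same supremum. The product of the $2n$ exponents is $\omega_*^{2n}$, so
$$\alpha_{\rm pass}\le\alpha_+\le\omega_* . \tag{2.1}$$

### 2.2. Periodic networks

A *periodic network* has sites $x=(\xi,i)$ in $X=\mathbb Z^d\times\{1,\dots,p\}$, masses $m_x=m_i>0$, and spring constants $k_{xy}=k_{yx}\ge0$ for $x\neq y$ that are invariant under $\mathbb Z^d$. We assume that each site carries finitely many springs and that the springs connect $X$. Write $X_i=\mathbb Z^d\times\{i\}$ and
$$K_{xy}=-k_{xy},\quad K_{xx}=\sum_yk_{xy},\quad M=\operatorname{diag}(m_x),\quad L=M^{-1/2}KM^{-1/2},\quad \mu_x=\sqrt{m_x}.$$

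A *piece* is a finite nonempty set $\Lambda\subset X$, with all other sites clamped. Its mass and stiffness matrices are the principal submatrices $M_\Lambda$ and $K_\Lambda$, which are positive definite.

Let $\varpi_1(\eta)^2\le\dots\le\varpi_p(\eta)^2$ be the eigenvalues of the Bloch matrix
$$\hat L(\eta)_{ij}=\sum_\xi L_{(0,i),(\xi,j)}\,e^{\mathrm i\xi\cdot\eta}.$$
Connectedness and periodicity give $f^TLf\ge c\sum_{a=1}^d\sum_x(f_{x+e_a}-f_x)^2$ with $c>0$. Hence $\varpi_1(\eta)\ge c'|\eta|$ on $[-\pi,\pi]^d$, and $\omega_{\rm ac}>0$. Integrals in $\eta$ will always be normalized to total mass one.

A sequence of pieces $\Lambda_N$ is *regular* if each consists of whole cells and the number of springs leaving $\Lambda_N$ is $o(|\Lambda_N|)$. Growing cubes are an example. For each fixed $l$, the diagonal entries of $(L_{\Lambda_N})^l$ and $L^l$ then agree at all but $o(|\Lambda_N|)$ sites. By the method of moments,
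$$\frac p{|\Lambda_N|}\sum_i\delta_{\omega_i(\Lambda_N)}\ \longrightarrow\ \sum_{j=1}^p\int\delta_{\varpi_j(\eta)}\,d\eta\qquad\text{weakly}. \tag{2.2}$$

### 2.3. Continuous media

Let $\Omega$ be an open subset of $\mathbb R^d$ or of a Riemannian manifold. Let the density $m$ and the stiffness $k$ be measurable functions bounded between two positive constants. Put $H=L^2(\Omega,m\,dx)$, with inner product $(\cdot,\cdot)$, and
$$V=H^1_0(\Omega),\qquad K(u,v)=\int_\Omega k\,\nabla u\cdot\nabla v .$$
For any form we abbreviate $K(u,u)$ to $K(u)$. We assume that $\omega_1^2=\inf K(u)/\|u\|^2$ is positive, and use $K$ as the inner product of $V$.

A *nonnegative damping* is a bounded symmetric form $C\ge0$ on $V$. It is *passive* if
$$C(F\circ u)\le C(u)\quad\text{whenever $F:\mathbb R\to\mathbb R$ is $1$-Lipschitz and $F(0)=0$.} \tag{2.3}$$
This is the Markov property of Beurling and Deny [7]. For matrices it is equivalent to Definition 2.1.

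Equation (1.1) now reads
$$(\ddot u,v)+2C(\dot u,v)+K(u,v)=0\qquad(v\in V).$$
By the Lax–Milgram and Lumer–Phillips theorems, it defines a contraction semigroup on $V\times H$. Data in the domain of the generator are dense. They give *classical* solutions $u\in C^1(V)\cap C^2(H)$, whose energy $E=\|\dot u\|^2+K(u)$ satisfies
$$\dot E=-4C(\dot u). \tag{2.4}$$

By characteristic exponents we mean the points of the spectrum of the generator. If $r$ is not one of them, then $Q(r)=r^2+2rC+K:V\to V^*$ is invertible. This is clear for $r=0$. For $r\ne0$, a null vector of $Q(r)$ would give an eigenvector of the generator, and applying the resolvent to $(f,0)$ gives a solution of $Q(r)w=-Kf$.

### 2.4. Two a priori bounds

The first bound shows that nonnegative damping cannot move the exponents across a wide frequency gap. It has no analogue for indefinite $C$.

**Theorem 2.2.** *Consider a finite system, or a medium with discrete spectrum, with $C\ge0$. Suppose that no characteristic exponent has modulus less than $b$, and that exactly $j\ge1$ natural frequencies are less than $b$. Then*
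$$(\omega_1\cdots\omega_j)^{1/j}>e^{-2}\,b .$$

*Proof.* Normalize so that $M=I$ and $b=1$. For $-1<r\le0$ the forms $Q(r)$ are symmetric and invertible, and $Q(0)>0$. By continuity $Q(-1)\ge0$. Also $Q(1)\ge I$. With $z=(1+r)/(1-r)$, the function
$$\mathcal N(z):=\frac{4Q(r)}{1-r^2}=zQ(1)+z^{-1}Q(-1)+2(K-I)$$
is invertible for $\operatorname{Re}z>0$.

Let $\Pi$ be the isometry from $\mathbb C^j$ whose columns are the first $j$ modes, and put $\kappa=\operatorname{diag}(\omega_1^2,\dots,\omega_j^2)$. If $y=\Pi^*x$, then
$$\operatorname{Re}\langle\mathcal N(z)x,x\rangle\ \ge\ \operatorname{Re}z\,\|x\|^2-2\langle(I-\kappa)y,y\rangle . \tag{2.5}$$
If $\Pi^*\mathcal N^{-1}\Pi a=0$, then (2.5) with $x=\mathcal N^{-1}\Pi a$ gives $x=0$, and hence $a=0$. So $g=(\Pi^*\mathcal N^{-1}\Pi)^{-1}$ exists. Set
$$h=\tfrac14(I-\kappa)^{-1/2}\,g\,(I-\kappa)^{-1/2}.$$
Applying (2.5) to $x=\mathcal N^{-1}\Pi gy$, we obtain
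$$\tfrac12(h+h^*)\ \ge\ \tfrac14\operatorname{Re}z\,(I-\kappa)^{-1}-\tfrac12I . \tag{2.6}$$

Every eigenvalue $\lambda$ of $h(z)$ is therefore nonzero with $\operatorname{Re}\lambda>-\frac12$, so that $|1+1/\lambda|>1$. Thus
$$\psi(z)=\log|\det(I+h(z)^{-1})|$$
is positive and harmonic in the right half-plane. Since $\mathcal N(1)=4K$, we have $\psi(1)=-\log\det\kappa$.

For large real $z$ the matrix $h(z)$ is positive definite, and $\psi(z)\le\operatorname{tr}h(z)^{-1}$. By (2.6),
$$\limsup_{z\to+\infty}z\psi(z)\le4\operatorname{tr}(I-\kappa)<4j .$$
Harnack's inequality gives $\psi(1)\le z\psi(z)$ for $z\ge1$. Hence $-2\sum_{i\le j}\log\omega_i<4j$. $\square$

The second bound says that stopping a medium takes at least half of its fundamental period.

**Proposition 2.3.** *If a nonnegative damping brings every solution to rest by time $T$, then $T\ge\pi/\omega_1$.*

*Proof.* Write $C(v)=\|\Gamma v\|_Y^2$, where $\Gamma$ is a bounded map from $V$ to a Hilbert space $Y$. By (2.4) and density, every solution $w$ satisfies $\Gamma w\in H^1(0,T;Y)$ and $4\int_0^T\|(\Gamma w)'\|^2\le E_w(0)$.

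Let $\mathsf K$ be the self-adjoint operator of the form $K$, and let $u_0$ lie in its domain. The solution $u$ with data $(u_0,0)$ is classical, and $w=\dot u$ is the solution with data $(0,-\mathsf Ku_0)$. Since $w(0)=w(T)=0$, Wirtinger's inequality gives
$$K(u_0)=4\int_0^T\|\Gamma w\|^2\le\frac{4T^2}{\pi^2}\int_0^T\|(\Gamma w)'\|^2\le\frac{T^2}{\pi^2}\|\mathsf Ku_0\|^2 .$$
The spectral theorem now gives $\omega_1\ge\pi/T$. $\square$

## 3. Balanced Factorization Method

Suppose that $L_\Lambda=A^TA$ and, following [1], put
$$C=\tfrac12M_\Lambda^{1/2}(A+A^T)M_\Lambda^{1/2}. \tag{3.1}$$
Then $\det(r^2M_\Lambda+2rC+K_\Lambda)=\det M_\Lambda\cdot\det(r+A)^2$. The matrix $C$ is passive if, entrywise,
$$A_{xy}\le0\ \ (x\ne y),\qquad A\mu\ge0,\qquad A^T\mu\ge0 . \tag{3.2}$$

We introduce a family of factors that always satisfy the first two conditions. The third will follow by balancing certain flows between the sublattices $X_i$.

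### 3.1. Weighted square roots

Given positive weights $v_x$, put $D=\operatorname{diag}(v_x)$. For a positive definite matrix $Y$, define
$$\mathcal R_v(Y)=(D^{-1}YD^{-1})^{1/2}D .$$
This matrix does not change when $v$ is multiplied by a constant. Writing $A=\mathcal R_v(Y)$, we have
$$A^TA=Y,\qquad |A_{xy}|\le\sqrt{Y_{yy}},\qquad A_{xx}>0,\qquad v_xA_{xy}=v_yA_{yx}. \tag{3.3}$$
The matrix $A$ is similar to $D^{1/2}(D^{-1}YD^{-1})^{1/2}D^{1/2}$, so its eigenvalues are positive. Since the square root is operator monotone,
$$Y\ge Y'>0\quad\Longrightarrow\quad\lambda_{\min}(\mathcal R_v(Y))\ge\lambda_{\min}(\mathcal R_v(Y')). \tag{3.4}$$

Let $v$ be defined on all of $X$, and put $A^\Lambda=\mathcal R_v(L_\Lambda)$. Consider the random walk that jumps from $x$ to $y$ at rate $k_{xy}/m_x$ and is killed at $x$ at rate $t^2v_x^2$, where $t>0$ is a parameter. Let $q^\Lambda_t(x,y)$ be the probability that the walk started at $x$ is killed at $y$ before it leaves $\Lambda$.

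**Lemma 3.1.** *For $x,y\in\Lambda$,*
$$A^\Lambda_{xy}\,\frac{\mu_y}{\mu_x}=\frac{2v_x}\pi\int_0^\infty\bigl(\delta_{xy}-q_t^\Lambda(x,y)\bigr)\,dt . \tag{3.5}$$
*Hence the off-diagonal entries of $A^\Lambda$ are nonpositive, $A^\Lambda\mu\ge0$, and every entry is nonincreasing in $\Lambda$.*

*Proof.* Let $G_t=(L_\Lambda+t^2D^2)^{-1}$. Apply the identity
$$Z^{1/2}=\frac2\pi\int_0^\infty\bigl(I-t^2(t^2+Z)^{-1}\bigr)\,dt$$
to $Z=D^{-1}L_\Lambda D^{-1}$, for which $(t^2+Z)^{-1}=DG_tD$. This gives
$$A^\Lambda_{xy}=\frac{2v_x}\pi\int_0^\infty\bigl(\delta_{xy}-t^2v_y^2\,G_t(x,y)\bigr)\,dt .$$
The killed walk on $\Lambda$ has generator $-M_\Lambda^{-1/2}(L_\Lambda+t^2D^2)M_\Lambda^{1/2}$. Its expected time at $y$ is therefore $G_t(x,y)\mu_y/\mu_x$, and multiplying by $t^2v_y^2$ gives $q_t^\Lambda(x,y)$. This proves (3.5).

The other claims hold because $q_t^\Lambda$ is nonnegative, has row sums at most one, and increases with $\Lambda$. $\square$

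### 3.2. Balancing the sublattices

Fix $\tau>0$ and $\ell\in\mathbb Z^d\setminus\{0\}$. For $\theta\in\mathbb R^p$ take
$$v_{(\xi,i)}=\exp(\tau\,\ell\cdot\xi+\theta_i).$$
By Lemma 3.1 and (3.3), the limits $A^X_{xy}=\lim_{\Lambda\uparrow X}A^\Lambda_{xy}$ exist, and
$$A^\Lambda_{xy}\ge A^X_{xy}\quad(x,y\in\Lambda),\qquad A^X_{xy}\le0\quad(x\ne y). \tag{3.6}$$
A translation multiplies $v$ by a constant. Hence $A^X$ is periodic, although $v$ is not.

For $x\in X_i$ define the *flow* from $X_i$ to $X_j$ by
$$J_{ij}(\theta)=-\sum_{y\in X_j\setminus\{x\}}\mu_xA^X_{xy}\mu_y\ \ge0 .$$
Monotone convergence in $A^\Lambda\mu\ge0$ gives $\sum_jJ_{ij}\le m_iA^X_{xx}$. So the flows are finite and $A^X\mu\ge0$.

**Lemma 3.2.** *We have $A^X\mu=0$, and the flows are continuous in $\theta$.*

*Proof.* By (3.6), $(A^\Lambda\mu)_x\ge(A^X\mu)_x\ge0$ for $x\in\Lambda$. Therefore
$$\sum_{x\in\Lambda}(A^X\mu)_x^2\le\|A^\Lambda\mu\|^2=\mu^TL_\Lambda\mu=\sum_{x\in\Lambda,\ y\notin\Lambda}k_{xy}.$$
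For large cubes the right side is $o(|\Lambda|)$. Since $A^X\mu$ is periodic, it vanishes.

Each $J_{ij}$ is a supremum over $\Lambda$ of continuous functions of $\theta$, so it is lower semicontinuous. Each $A^X_{xx}$ is an infimum of continuous functions, so it is upper semicontinuous. The identity $J_{ij}=m_iA^X_{xx}-\sum_{j'\ne j}J_{ij'}$ shows that $J_{ij}$ is also upper semicontinuous. $\square$

By periodicity and Lemma 3.2, for $x\in X_i$ we have
$$\mu_x\bigl((A^X)^T\mu\bigr)_x=m_iA^X_{xx}-\sum_jJ_{ji}=\sum_j(J_{ij}-J_{ji})=:\Phi_i(\theta). \tag{3.7}$$

**Lemma 3.3.** *There is $\theta$ with $\Phi(\theta)=0$. For this $\theta$, the matrix $A^\Lambda$ satisfies (3.2) for every piece $\Lambda$.*

*Proof.* If $\Phi(\theta)=0$, then (3.6) and (3.7) give $(A^\Lambda)^T\mu\ge0$, and Lemma 3.1 gives the rest of (3.2). For $p=1$ we have $\Phi\equiv0$, so assume $p\ge2$.

*Step 1. A spring forces a flow in at least one direction.* Suppose that a spring joins $x\in X_i$ to $y\in X_j$, with $i\neq j$. In the sum $L_{xy}=\sum_zA^\Lambda_{zx}A^\Lambda_{zy}$, the terms with $z\ne x,y$ are nonnegative. By (3.3),
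$$0<|L_{xy}|\le\sqrt{L_{xx}}\,|A^\Lambda_{xy}|+\sqrt{L_{yy}}\,|A^\Lambda_{yx}| .$$
Thus $J_{ij}+J_{ji}\ge c_0$, where $c_0>0$ depends only on the network.

*Step 2. The flow $J_{ji}$ tends to zero as $\Theta\to\infty$, uniformly over all $\theta$ with $\theta_j-\theta_i\ge\Theta$.* Adding a constant to $\theta$, we may assume $\theta_j=0$. Start the walk $(\xi_s,i_s)$ at $y=(0,j)$, where $v_y=1$. By (3.5) and monotone convergence,
$$J_{ji}=\frac{2m_j}\pi\int_0^\infty\beta_t\,dt ,$$
where $\beta_t$ is the probability that the walk on $X$ is killed in $X_i$. For this to happen the walk must survive until its first jump. Hence $\beta_t\le L_{yy}/(L_{yy}+t^2)$.

Realize the killing by an independent clock for each sublattice, and let $\zeta$ be the time at which the clock of $X_j$ rings. The joint law of $\zeta$ and the unkilled walk does not depend on $\theta$.

The projection $(\ell\cdot\xi_s,i_s)$ is the random walk on a connected one-dimensional periodic network with edges of bounded length. It is recurrent by the Nash-Williams criterion [12]. It therefore spends infinite time in the state $(0,j)$, where the killing rate is $t^2$. So $\zeta<\infty$ almost surely.

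Killing in $X_i$ requires the clock of $X_i$ to ring before $\zeta$. Consequently
$$\beta_t\le\mathbb E\min\Bigl\{1,\ t^2e^{-2\Theta}\int_0^\zeta e^{2\tau\ell\cdot\xi_s}\,ds\Bigr\}.$$
The inner integral is almost surely finite, so this bound tends to zero for each $t$. Dominated convergence in $t$ completes the step.

*Step 3. A fixed point.* Let $I$ be a nonempty proper subset of $\{1,\dots,p\}$. Then
$$\sum_{i\in I}\Phi_i=\sum_{i\in I,\ j\notin I}\bigl((J_{ij}+J_{ji})-2J_{ji}\bigr).$$
By connectedness and Steps 1 and 2, there is $\Theta_0>0$ such that
$$\min_{j\notin I}\theta_j-\max_{i\in I}\theta_i\ge\Theta_0\quad\Longrightarrow\quad\sum_{i\in I}\Phi_i(\theta)>0 . \tag{3.8}$$

The continuous map $\theta\mapsto\theta+\Phi(\theta)$ preserves the hyperplane $\sum\theta_i=0$. By Schaefer's theorem, it has a fixed point there if the solutions of $\theta=\lambda(\theta+\Phi(\theta))$, $0<\lambda\le1$, in this hyperplane form a bounded set.

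Such a solution satisfies $\lambda\Phi(\theta)=(1-\lambda)\theta$. Suppose that its ordered coordinates had a gap of length at least $\Theta_0$, and let $I$ index the coordinates below the gap. Then $\sum_{i\in I}\theta_i<0$, which contradicts (3.8). Hence $|\theta_i|\le p\Theta_0$ for all $i$, and a fixed point exists. $\square$

### 3.3. The decay rate

We have little information about the balancing vector $\theta$. The next estimate needs none.

**Lemma 3.4.** *Fix a piece $\Lambda$, and choose $\ell$ so that $\xi\mapsto\ell\cdot\xi$ is injective on the cells that meet $\Lambda$. Then*
$$\liminf_{\tau\to\infty}\ \inf_\theta\ \lambda_{\min}(A^\Lambda)\ge\omega_{\rm ac}.$$

*Proof.* Let $L^0$ be the periodic operator with Bloch matrix $\varpi_1(\eta)^2I_p$. It is real and symmetric because $\varpi_1$ is even, and $L_\Lambda\ge L^0_\Lambda>0$. By (3.4), it suffices to estimate the eigenvalues of $\mathcal R_v(L^0_\Lambda)$.

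The matrix $L_\Lambda^0$ does not couple different sublattices, and on each sublattice $\theta$ only multiplies $v$ by a constant. Therefore $\mathcal R_v(L^0_\Lambda)$ is block diagonal and independent of $\theta$.

Consider one block. Identify its sites with points of $\mathbb Z^d$, and order them by increasing $\ell\cdot x$. By (3.3), the block stays bounded as $\tau\to\infty$, and each limit point $U$ is upper triangular with nonnegative diagonal. Moreover, $U^TU$ is the corresponding block of $L^0_\Lambda$. We must show that $U_{xx}\ge\omega_{\rm ac}$.

The vector $f=U_{xx}U^{-1}\delta_x$ has $f_x=1$, and its other nonzero entries lie at sites $y$ with $\ell\cdot y<\ell\cdot x$. Put $\hat f(\eta)=\sum_yf_ye^{\mathrm i(x-y)\cdot\eta}$. For fixed $\eta$, the function $s\mapsto\hat f(\eta+s\ell)$ is a polynomial in $e^{\mathrm is}$ with constant term $1$. Jensen's formula, averaged over $\eta$, gives $\int\log|\hat f|\,d\eta\ge0$. Hence
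$$U_{xx}^2=\|Uf\|^2=\int\varpi_1^2|\hat f|^2\,d\eta\ \ge\ \exp\int\log\bigl(\varpi_1^2|\hat f|^2\bigr)\,d\eta\ \ge\ \omega_{\rm ac}^2 .\qquad\square$$

We can now prove the main result on networks.

**Theorem 3.5.** *Consider a periodic network as in Section 2.2, and let $\Lambda_N$ be a regular sequence of pieces.*

*(a) Every piece $\Lambda$ has a passive damping whose characteristic exponents are all real and at most $-\omega_{\rm ac}$.*

*(b) If $p=1$, then*
$$\lim_{N\to\infty}\alpha_{\rm pass}(\Lambda_N)=\lim_{N\to\infty}\omega_*(\Lambda_N)=\omega_{\rm ac}.$$

*(c) If $p\ge2$ and $\min_\eta\varpi_2(\eta)>e^2\omega_{\rm ac}$, then*
$$\omega_{\rm ac}\le\liminf_{N\to\infty}\alpha_{\rm pass}(\Lambda_N)\le\limsup_{N\to\infty}\alpha_+(\Lambda_N)\le e^2\omega_{\rm ac}.$$

*Proof.* (a) Choose $\ell$ as in Lemma 3.4, and for each $\tau$ choose $\theta$ by Lemma 3.3. The matrices $A^\Lambda$ are bounded, so they have a limit point $A$ as $\tau\to\infty$. It satisfies $A^TA=L_\Lambda$ and (3.2). Its eigenvalues are real and at least $\omega_{\rm ac}$. Define $C$ by (3.1).

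(b) The frequencies are uniformly bounded and the logarithm is upper semicontinuous on $[0,\infty)$. Hence (2.2) gives $\limsup\omega_*(\Lambda_N)\le\omega_{\rm ac}$. Combine this with (a) and (2.1).

(c) Only the last inequality remains. If it fails, choose $b>e^2\omega_{\rm ac}$ smaller than both $\min\varpi_2$ and $\limsup\alpha_+(\Lambda_N)$. Along a subsequence, Theorem 2.2 gives
$$\sum_i\log_+(b/\omega_i)\le2\,\#\{i:\omega_i\le b\}.$$
Divide by the number of cells and use (2.2). The lower limit of the left side is at least $\log(b/\omega_{\rm ac})>2$. The upper limit of the right side is at most $2$, because only the acoustic branch meets $[0,b]$. This is a contradiction. $\square$

**Remark 3.6.** For $p=1$ no balancing is needed, and by (3.3) the limit $A$ is triangular. The damping is then (3.1), with $A$ the Cholesky factor of $L_\Lambda$ in lexicographic order.

## 4. Continuous media

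Refining a lattice to mesh size $h$ multiplies $\omega_{\rm ac}$ by $1/h$. This suggests looking for a passive damping of a continuous medium that has no characteristic exponents at all.

In the setting of Section 2.3, suppose that a locally Lipschitz function $\rho:\Omega\to[0,R]$ satisfies
$$k|\nabla\rho|^2=m\quad\text{a.e.},\qquad \operatorname{div}(k\nabla\rho)\ge0\quad\text{in distributions}. \tag{4.1}$$
The function $\rho$ replaces the ordering of the sites, and the inequality replaces the balance condition.

Put $\sigma=R-\rho$. Testing the inequality with $\sigma u^2$, for $u\in C_c^\infty(\Omega)$, gives
$$\|u\|^2\le2\int k\sigma u\,\nabla\rho\cdot\nabla u\le2R\,\|u\|\,K(u)^{1/2}.$$
So the assumption $\omega_1>0$ holds automatically.

Define
$$\mathcal E_s(u)=\min\Bigl\{\int_{\{\rho\le s\}}k|\nabla w|^2:\ w\in V,\ w=u\text{ a.e. on }\{\rho>s\}\Bigr\}$$
and
$$C(u)=\int_0^R\mathcal E_s(u)\,ds-\int_\Omega k\,u\,\nabla\rho\cdot\nabla u . \tag{4.2}$$
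In smooth situations, $\mathcal E_s$ is the Dirichlet-to-Neumann form of $\{\rho\le s\}$. It describes dashpots that join the points of the level set $\{\rho=s\}$ to one another and to the ground. The last term describes further dashpots to the ground, with density $\frac12\operatorname{div}(k\nabla\rho)$.

**Lemma 4.1.** *The functional (4.2) satisfies (2.3). In particular, $C\ge0$.*

*Proof.* If $w$ is admissible for $\mathcal E_s(u)$, then $F\circ w$ is admissible for $\mathcal E_s(F\circ u)$, and $|\nabla(F\circ w)|\le|\nabla w|$. So each $\mathcal E_s$ satisfies (2.3).

For $u\in C_c^\infty(\Omega)$, the last term of (4.2) satisfies (2.3) by (4.1), tested with $u^2-(F\circ u)^2\ge0$. For general $u$, take smooth $u_n\to u$ in $V$. Then $F\circ u_n\to F\circ u$ strongly in $H$ and weakly in $V$, so the inequality passes to the limit.

Taking $F=0$ gives $C\ge0$. $\square$

We next factor $K$ without assuming any smoothness. Let $P_s$ be the orthogonal projection of $V$ onto
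$$V_s=\{v\in V:\ v=0\text{ a.e. on }\{\rho>s\}\}.$$
Let $S$ be multiplication by $\sigma$, which is bounded on $H$ and on $V$. Define operators on $V$ by
$$W=\int_0^RP_s\,ds,\qquad B=S-W .$$

**Lemma 4.2.** *For $u\in V$,*
$$K(Bu)=\|u\|^2,\qquad K(u,Bu)=C(u),\qquad (SB-BS)u=B^2u . \tag{4.3}$$

*Proof.* The gradient of a Sobolev function vanishes almost everywhere on its zero set. Hence $(\rho-s)_+u$ is orthogonal to $V_s$, while $(s-\rho)_+u$ belongs to $V_s$. Thus
$$P_s\bigl((s-\rho)u\bigr)=(s-\rho)_+u .$$
Write $s-\rho=\sigma-(R-s)$ and integrate over $s\in[0,R]$. Since $P_sP_t=P_{\min(s,t)}$, we have $W^2=2\int_0^R(R-s)P_s\,ds$. The result is
$$2WS=W^2+S^2. \tag{4.4}$$

The operator $W$ is self-adjoint on $V$, so (4.4) gives
$$K(Bu)=K(Su)+K\bigl((W^2-2WS)u,u\bigr)=K(\sigma u)-K(\sigma^2u,u).$$
By the product rule and (4.1), this equals $\int k|\nabla\sigma|^2u^2=\|u\|^2$.

Next, $\mathcal E_s(u)=\int_{\{\rho\le s\}}k|\nabla u|^2-K(u,P_su)$. Therefore
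$$\int_0^R\mathcal E_s(u)\,ds=\int k\sigma|\nabla u|^2-K(u,Wu).$$
Adding $\int ku\,\nabla\sigma\cdot\nabla u$ gives $C(u)=K(u,Su)-K(u,Wu)$.

Finally, (4.4) gives $B^2=WS-SW=SB-BS$. $\square$

In particular, $C$ is a bounded quadratic form on $V$.

**Lemma 4.3.** *There is an operator $A$ in $H$ with domain $V$ such that*
$$K(u,v)=(Au,Av),\qquad 2C(u,v)=(Au,v)+(u,Av). \tag{4.5}$$
*The operator $-A$ generates a contraction semigroup, and $e^{-tA}=0$ for $t\ge R$.*

*Proof.* By (4.3), $B$ extends to an isometry from $H$ into $V$. We claim that it is onto. Let $u\in V$ be orthogonal to its range. Then $C(u)=K(u,Bu)=0$. Since $C\ge0$, every $v\in V$ satisfies
$$0=2C(u,v)=K(u,Bv)+K(Bu,v)=K(Bu,v).$$
Hence $Bu=0$, and so $u=0$.

Put $A=B^{-1}:V\to H$. It is unitary and $(Au,v)=K(u,Bv)$, which proves (4.5). As an operator in $H$, it is densely defined, accretive and boundedly invertible. By the Lumer–Phillips theorem, $-A$ generates a contraction semigroup.

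The last identity in (4.3) extends to $H$ by continuity, and gives $AS-SA=I$ on $V$. Summing the exponential series, we obtain $Ae^{\tau S}=e^{\tau S}(A+\tau)$. Consequently
$$e^{-tA}=e^{-\tau t}\,e^{\tau S}e^{-tA}e^{-\tau S}.$$
Since $0\le S\le R$ on $H$, it follows that $\|e^{-tA}\|\le e^{\tau(R-t)}$ for all $\tau>0$. So $e^{-tA}=0$ for $t>R$, and for $t=R$ by strong continuity. $\square$

**Theorem 4.4.** *Suppose that (4.1) has a locally Lipschitz solution $\rho:\Omega\to[0,R]$. Then (4.2) is a passive damping under which every finite-energy solution of (1.1) vanishes for $t\ge2R$.*

*Proof.* By density it suffices to consider a classical solution $u$. Put $z=\dot u+Au$. By (4.5),
$$(\dot z,v)+(z,Av)=0\qquad(v\in V).$$
Thus $s\mapsto(z(s),e^{-(t-s)A}v)$ is constant on $[0,t]$. It follows that $z(t)=(e^{-tA})^*z(0)$, which vanishes for $t\ge R$. From then on $\dot u=-Au$, so $u(t)=e^{-(t-R)A}u(R)=0$ for $t\ge2R$. $\square$

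**Corollary 4.5.** *Let $m=k=1$, and let $\Omega$ be an open subset of an open convex set $\Omega'\subset\mathbb R^d$ of finite inradius $R$. Then a passive damping stops every finite-energy solution at time $2R$.*

*If $\Omega=\Omega'$, no nonnegative damping does so before time $\pi R/j_d$, where $j_d$ is the fundamental frequency of the unit ball. If $\Omega$ is an interval or a slab of width $2R$, the least possible time is exactly $2R$.*

*Proof.* The function $\rho=R-\operatorname{dist}(\cdot,\partial\Omega')$ is convex on $\Omega'$ and has $|\nabla\rho|=1$ almost everywhere. So it satisfies (4.1). The lower bounds follow from Proposition 2.3, since $\omega_1(\Omega')\le j_d/R$, and $\omega_1=\pi/(2R)$ for a slab. $\square$

## 5. Examples and mechanical applications

### 5.1. Uniform chains and grids

For the chain clamped at both ends considered in [1], with unit masses and springs, the factor in Remark 3.6 has entries
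$$A_{ii}=\sqrt{\frac{i+1}i},\qquad A_{i,i+1}=-\sqrt{\frac i{i+1}} .$$
Dashpots between neighbors and to the ground therefore give the rate $\sqrt{1+1/n}$. The unconstrained optimum is $(n+1)^{1/2n}$, and both tend to $1$.

For the square lattice, $\varpi_1^2=4-2\cos\eta_1-2\cos\eta_2$. The mean of its logarithm has the classical value $4G/\pi$, where $G$ is Catalan's constant. Thus
$$\omega_{\rm ac}=e^{2G/\pi}\approx1.79 .$$
Dashpots attain at least this rate on every piece. On a $100\times100$ grid, proportional damping gives at most $\omega_1\approx0.044$.

### 5.2. A diatomic chain

Take unit masses and springs that alternate between $1$ and $\beta>e^4$. The squared branches are $1+\beta\mp|\beta+e^{\mathrm i\eta}|$, so $\varpi_1\le\sqrt2$ and $\varpi_2\ge\sqrt{2\beta}$. By Theorem 3.5(c), the rate of nonnegative damping on long chains is asymptotically at most $\sqrt2\,e^2$.

A clamped chain of $N$ stiff pairs has $\det K\ge\beta^N$, so $\omega_*\ge\beta^{1/4}$. With two masses per cell, the cost of passivity can therefore be arbitrarily large.

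### 5.3. Strings and membranes

On $(0,1)$ with $\rho=x$, formula (4.2) gives $C(u)=\int_0^1u^2/x\,dx$. This is the damping of Castro and Cox [3], with extinction time $2$.

On $(-\frac12,\frac12)$ with $\rho=|x|$, it gives
$$C(u)=u(0)^2+\int_0^{1/2}\frac{(u(s)-u(-s))^2}{2s}\,ds ,$$
with the optimal extinction time $1$. Freitas, Hefti and Siegl [5] asked whether a pointwise damping of the unit string can improve on time $2$. Corollary 4.5 settles the corresponding question when dashpots between points are allowed.

For the ball of radius $R$ in dimension $d\ge2$, take $\rho=|x|$. Let $\mathsf N$ multiply spherical harmonics of degree $l$ by $l$. Then every finite-energy solution of the Dirichlet problem for
$$u_{tt}+\frac{2\mathsf N+d-1}{|x|}\,u_t=\Delta u$$
vanishes for $t\ge2R$.

For every convex planar membrane of inradius $R$, the optimal time lies between $1.30R$ and $2R$.

Theorem 4.4 also applies to any open subset of a ball of radius $R$ in a complete, simply connected manifold of nonpositive curvature. There the distance from the center is convex and serves as $\rho$.

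### 5.4. A heavy inclusion

Bounded contrast cannot replace periodicity in Theorem 3.5. Take a clamped chain of $3N$ masses. Give the middle $N$ masses, and the springs between them, the value $128$, and let all other masses and springs equal $1$. Then $\det K/\det M$ grows linearly in $N$, so $\omega_*\to1$.

A test function equal to $1$ on the middle block and linear outside it gives $\omega_1\le1/(8N)$. Removing the two springs that hold the middle block gives
$$\omega_2\ge2\sin\frac\pi{4N+2}\ge\frac1N .$$
Theorem 2.2 with $b=1/N$ now shows that $\alpha_+\le1/N$.

Similarly, hypothesis (4.1) cannot simply be dropped. On $(-2,2)$ let $m=k=\beta$ for $|x|<1$, and $m=k=1$ elsewhere. For $\beta\le1$, Theorem 4.4 applies with $\rho=|x|$. For $\beta=25$, the first two frequencies are $\arctan\frac15$ and $\frac\pi2$, and their ratio exceeds $e^2$. By Theorem 2.2, every nonnegative damping then has a characteristic exponent of modulus less than $\pi/2$. No such damping stops all motions in finite time.

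## 6. Discussion and open problems

Two practical objections to optimal damping are raised in [1]: transient growth and sensitivity to errors. Under a passive damping the energy never increases, although the asymptotic rate in Theorem 3.5 may set in only after a delay that grows with the size of the piece. For the dampings of Section 4, errors have a small effect on the remaining energy.

**Proposition 6.1.** *Let $C$ be as in Theorem 4.4, and let $(1-\varepsilon)C\le\tilde C\le(1+\varepsilon)C$ with $0\le\varepsilon<1$. Then every solution with damping $\tilde C$ satisfies*
$$E(2R)\le\frac{\varepsilon^2}{4(1-\varepsilon)}\,E(0).$$

*Proof.* Let $u$ and $w$ be classical solutions for $C$ and $\tilde C$, and put $f=w-u$. Then
$$\dot E_f=-4C(\dot f)-4(\tilde C-C)(\dot w,\dot f)\le\varepsilon^2C(\dot w)\le-\frac{\varepsilon^2}{4(1-\varepsilon)}\,\dot E_w .$$
Hence $E_f(t)\le E_f(0)+\frac{\varepsilon^2}{4(1-\varepsilon)}E_w(0)$, and this extends to all solutions by density. Take equal initial data and $t=2R$. $\square$

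The hypothesis holds whenever each dashpot has relative error at most $\varepsilon$.

We have not determined $\alpha_{\rm pass}$ for an arbitrary finite network. Its exact limit for general periodic networks with several masses per cell is also open, the honeycomb lattice being a natural first case. In the continuum, the exact minimal extinction time is unknown even for the disc.

Finally, our constructions use long dashpots when $d\ge2$. We do not know whether dashpots of bounded length can give a square grid a decay rate independent of its size.
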